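# Locally Private Online Nonparametric Regression with Adversarial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online regression against a Hölder class when the data are adversarial and each user communicates under local differential privacy (LDP). Let $\beta$ be the smoothness, $d$ the dimension, $T$ the horizon and $\varepsilon\le1$ the privacy level, and set $N=T\varepsilon^2$. For the square loss and an oblivious adversary, the minimax regret is of order $TN^{-a}$, where $a=\beta/(2d-\beta)$ for $\beta<d/2$, $a=\beta/(\beta+d)$ for $d/2<\beta<d$, and $a=1/2$ for $\beta>d$. Against an adaptive adversary the exponent drops to $\min\{\beta/(2d),1/2\}$. The same drop occurs for proper learners, even on i.i.d. data. Our bounds match up to constants, except at the two transition points, where they match up to logarithmic factors. They extend to all losses $|\hat y-y|^q$ with $1\le q\le2$, and they give the minimax rates of distribution-free agnostic regression under LDP. The upper bounds are attained by noisy multiscale gradient descent.

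*Keywords:* local differential privacy, online learning, nonparametric regression, minimax regret, improper learning

## 1 Introduction

Online nonparametric regression asks a learner to predict a sequence of responses almost as well as the best function in a large class, with no stochastic assumption on the data (Vovk, 2006). Its non-private theory is well developed. For $\beta$-Hölder functions of $d$ variables and the square loss, Rakhlin and Sridharan (2014) show that the minimax regret is, up to logarithms, $T^{d/(2\beta+d)}$ when $\beta>d/2$ and $T^{1-\beta/d}$ when $\beta<d/2$. Explicit multiscale algorithms are given by Gaillard and Gerchinovitz (2015) and Liautaud et al. (2025). In personalized services, however, each observation belongs to a user who may not wish to reveal it.

Local differential privacy (LDP) lets every user randomize her data before release (Dwork et al., 2006; Duchi et al., 2018). Nonparametric regression under LDP has been studied for i.i.d. data with a smooth regression function. For $\beta\le1$, the benchmark squared error is $(T\varepsilon^2)^{-\beta/(\beta+d)}$ (Berrett et al., 2021; Györfi and Kroll, 2022). Streaming kernel estimators have also been analyzed in a stochastic model (Gu et al., 2025). These results do not cover misspecified models or arbitrary sequences.

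Arbitrary sequences are covered by work on online convex optimization with locally private gradients (e.g. Jun and Orabona, 2019; van der Hoeven, 2019). Applied to one space of piecewise polynomials, these methods give regret $T(T\varepsilon^2)^{-\beta/(2\beta+2d)}$, whose exponent is half the benchmark. To our knowledge, the minimax regret under LDP was not known, nor was the minimax excess risk in the agnostic i.i.d. setting.

This leaves three questions. *(i) What is the minimax regret of online nonparametric regression under LDP? (ii) Is the rate of the well-specified model attainable on arbitrary data? (iii) Does it matter whether the data can react to the published predictors?*

Our contributions are as follows. *(i)* We find the minimax regret against oblivious adversaries for every smoothness and dimension. It has three regimes, and it is polynomially worse than the well-specified rate exactly when $\beta<d/2$. *(ii)* We find the minimax regret against adaptive adversaries, which for the square loss is polynomially larger whenever $\beta<d$. *(iii)* We show that proper learners incur this larger regret even on i.i.d. data, although the class is convex. *(iv)* We extend the oblivious results to other losses, arbitrary covariate domains, Sobolev balls and batch learning.

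Section 2 treats oblivious adversaries. Section 3 treats adaptive adversaries, proper learners and well-specified models, and Section 4 concludes. All proofs are in the supplement that follows the references.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$, $\beta$, the Hölder radius $L$ and the loss exponent $q$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Constants $c,C$ have the same dependence and may change between lines. Let $a\wedge b=\min(a,b)$ and $[k]=\{1,\dots,k\}$. A standard Laplace variable has density $e^{-|z|}/2$. Throughout,
$$0<\varepsilon\le1,\qquad N:=T\varepsilon^2\ge2,\qquad 1\le q\le2 .$$

## 2 Locally Private Online Nonparametric Regression

### 2.1 Preliminaries

**Privacy.** Let $\mathcal X=[0,1]^d$. User $t\in[T]$ holds $(x_t,y_t)\in\mathcal X\times[-1,1]$ and sends one message $Z_t$ in a standard Borel space. The history $H_t$ consists of the server's random seed and $Z_1,\dots,Z_t$.

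**Definition 2.1** (Locally private protocol). In round $t$ the server publishes a predictor $f_t:\mathcal X\to[-1,1]$ and a Markov kernel $Q_t$, both determined by $H_{t-1}$. The user sends $Z_t\sim Q_t(\cdot\mid x_t,y_t)$. The protocol is $\varepsilon$-LDP if
$$Q_t(S\mid x,y)\le e^{\varepsilon}Q_t(S\mid x',y')$$
for all rounds, histories, measurable sets $S$ and pairs $(x,y),(x',y')$. The set of such protocols is denoted by $\Pi(\varepsilon)$.

**Online regression.** The user evaluates $f_t(x_t)$ herself, so the server sees neither the prediction nor the loss. The regret against a class $\mathcal F$ is
$$R_T=\sum_{t=1}^T|f_t(x_t)-y_t|^q-\inf_{f\in\mathcal F}\sum_{t=1}^T|f(x_t)-y_t|^q .$$
An oblivious adversary fixes the whole data sequence in advance. The corresponding minimax regret is
$$\mathcal R_T^{\rm obl}=\inf_{\Pi(\varepsilon)}\ \sup_{(x_t,y_t)_{t\le T}}\mathbb E R_T .$$

### 2.2 Minimax Optimal Regret Bound

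**Definition 2.2** (Hölder class). Let $\beta,L>0$ and $r=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the functions $f:\mathcal X\to[-1,1]$ whose partial derivatives of orders $1,\dots,r$ are bounded by $L$, and whose partial derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$.

Define
$$a_q=\begin{cases}\dfrac{q\beta}{2\{d+(q-1)\max(\beta,d-\beta)\}},&\beta<d,\\[2mm] 1/2,&\beta\ge d.\end{cases}\tag{1}$$
Call the pair $(\beta,q)$ *critical* if $\beta=d$, or if $\beta=d/2$ and $q>1$.

**Theorem 2.3** (Lower bound). *It holds that $\mathcal R_T^{\rm obl}\ge cTN^{-a_q}$. The bound remains true if the adversary must draw the data i.i.d.*

**Theorem 2.4** (Upper bound). *Algorithm 1 belongs to $\Pi(\varepsilon)$. If $(\beta,q)$ is not critical, then on every fixed sequence it satisfies*
$$\mathbb ER_T\le CTN^{-a_q}.$$
*If $(\beta,q)$ is critical, the same holds with an extra factor $(\log N)^{3/2}$.*

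For the square loss, the two theorems give
$$\mathcal R_T^{\rm obl}\asymp\begin{cases}T(T\varepsilon^2)^{-\beta/(2d-\beta)},&\beta<d/2,\\ T(T\varepsilon^2)^{-\beta/(\beta+d)},&d/2<\beta<d,\\ \sqrt T/\varepsilon,&\beta>d.\end{cases}$$
The middle rate is the well-specified benchmark. In the first regime, misspecification makes the problem harder. Without privacy, such a separation occurs at the same threshold (Rakhlin et al., 2017). In the last regime, a single covariate value of frequency $N^{-1/2}$ determines the regret, so further smoothness does not help.

All three regimes come from one quantity,
$$\Phi_q(k,u,N)=\min\Big\{u,\ \frac{ku}{\sqrt N},\ \Big(\frac{ku^2}{\sqrt N}\Big)^{q/(q+1)}\Big\}.\tag{2}$$
It is the average regret of competing with $k$ free values of magnitude $u$. It also describes the problem on any covariate domain.

**Proposition 2.5** (Arbitrary domains). *Suppose the covariates lie in a known set $\mathcal X_0\subseteq\mathcal X$ that contains two points at $\ell_\infty$-distance at least $1/2$. Let $k_j$ be the number of dyadic cubes of side $2^{-j}$ that meet $\mathcal X_0$, and let $\Phi^*=\sup_{j\ge0}\Phi_q(k_j,2^{-j\beta},N)$. Then*
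$$T\Phi^*\lesssim\mathcal R_T^{\rm obl}\lesssim T\Phi^*(\log N)^{3/2}.$$

**Proposition 2.6** (Sobolev balls). *If $\beta>d/2$, the bounds on $\mathcal R_T^{\rm obl}$ in Theorems 2.3 and 2.4 also hold for the class $\{f:\|f\|_\infty\le1,\ \|f\|_{H^\beta(\mathcal X)}\le L\}$.*

**Corollary 2.7** (Agnostic learning). *Suppose $T$ users hold i.i.d. draws from an arbitrary distribution on $\mathcal X\times[-1,1]$. Under $\varepsilon$-LDP, the minimax value of the excess risk*
$$\mathbb E|\hat f(X)-Y|^q-\inf_{f\in\mathcal F}\mathbb E|f(X)-Y|^q$$
*is of order $N^{-a_q}$, up to a factor $(\log N)^{3/2}$ in the critical cases.*

A logarithmic correction at the critical points cannot be removed in general.

**Proposition 2.8** (A sharp critical rate). *If $q=2$, $d$ is odd and $\beta=d/2$, then $\mathcal R_T^{\rm obl}\asymp TN^{-1/3}(\log N)^{4/3}$.*

### 2.3 Upper Bound Methodology

#### 2.3.1 Overview

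The server maintains a sum of piecewise polynomials, one for each dyadic resolution, and updates it by noisy gradient steps. The usual analysis charges the privacy noise once per coordinate. This is affordable at coarse resolutions but not at fine ones.

At fine resolutions we instead add the accumulated noise to the comparator. An oblivious sequence cannot align itself with this noise, so its first-order effect on the comparator's loss has mean zero. What remains depends on the size of the noise at one point, and not on the number of coordinates.

#### 2.3.2 Multiscale Representation

Partition $\mathcal X$ into $k_j=2^{jd}$ dyadic cubes of side $2^{-j}$, and put $u_j=2^{-j\beta}$ and $D=\binom{r+d}{d}$. The feature vector $\phi_j(x)\in\mathbb R^{Dk_j}$ has one block for each cube $B$. If $x\in B$ and $z_B$ is the lower corner of $B$, the block lists the monomials of degree at most $r$ in $2^j(x-z_B)$. All other blocks are zero. Hence $\|\phi_j(x)\|_1\le D$ and $\|\phi_j(x)\|_2^2\le D$.

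For $f\in\mathcal F$, let $P_jf$ equal, on each cube $B$, the Taylor polynomial of degree $r$ of $f$ at $z_B$. Set $P_{-1}f=0$ and write $P_jf-P_{j-1}f=\langle\theta_j(f),\phi_j\rangle$. The map $f\mapsto\theta_j(f)$ is linear. Taylor's theorem and the equivalence of norms on polynomials of degree at most $r$ give
$$\|f-P_jf\|_\infty\lesssim u_j,\qquad\|\theta_j(f)\|_\infty\lesssim u_j,\qquad\|\theta_j(f)\|_2^2\lesssim k_ju_j^2.\tag{3}$$

#### 2.3.3 Privatizing Gradients

Let $\ell(z)=|z|^q$ on $[-2,2]$, continued outside this interval by its tangent lines. Then $\ell$ is convex and $4$-Lipschitz, with (sub)derivative $\ell'(z)=q\,\mathrm{sign}(z)(|z|\wedge2)^{q-1}$.

The server's current function is $F_t=\sum_{j=0}^J\langle\theta_{t,j},\phi_j\rangle$. Its gradient at level $j$ is
$$G_{t,j}=\ell'(F_t(x_t)-y_t)\,\phi_j(x_t).$$
The user draws a level $j_t$ from a fixed positive probability vector $(\omega_0,\dots,\omega_J)$ and sends
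$$Z_t=\big(j_t,\ G_{t,j_t}+(8D/\varepsilon)\zeta_t\big),\tag{4}$$
where $\zeta_t$ has independent standard Laplace coordinates. Every cube of the chosen level is perturbed, as in the binwise releases of Berrett and Butucea (2019) and Ma et al. (2025). The level does not depend on the data, and $G_{t,j}$ has $\ell_1$-sensitivity at most $8D$. Thus (4) is $\varepsilon$-LDP.

The server forms
$$\widehat G_{t,j}=\omega_j^{-1}\mathbf 1\{j_t=j\}\big(G_{t,j}+(8D/\varepsilon)\zeta_t\big).$$
Given the past and $(x_t,y_t)$, this vector has mean $G_{t,j}$, and each coordinate has second moment at most
$$V_j:=144D^2/(\varepsilon^2\omega_j).\tag{5}$$

#### 2.3.4 Choosing Step Sizes

Take $J=\lceil(\log_2N)/(2\beta)\rceil$, so that $u_J\le N^{-1/2}$, and let $N_j=N\omega_j$. Call level $j$ *discarded*, *coarse* or *fine* according to whether the first, second or third term attains the minimum in $\Phi_q(k_j,u_j,N_j)$. Ties are broken arbitrarily. The step size is
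$$\gamma_j=\frac{\tau_j\sqrt{N_j}}{T},\qquad\tau_j=\begin{cases}0,&j\text{ discarded},\\ u_j,&j\text{ coarse},\\ (k_ju_j^2/\sqrt{N_j})^{1/(q+1)},&j\text{ fine}.\end{cases}\tag{6}$$
Up to a constant, $\tau_j$ bounds the standard deviation of the noise that one coefficient accumulates in $T$ rounds.

**Proposition 2.9.** *For any positive weights $\omega$ and any fixed sequence, Algorithm 1 with the step sizes (6) satisfies*
$$\mathbb ER_T\lesssim T\Big\{N^{-1/2}+\sum_{j=0}^J\Phi_q(k_j,u_j,N_j)\Big\}.$$

In the critical cases we take uniform weights. Otherwise we take $\omega_j\propto(1+|j-s_*|)^{-2}$, where $s_*$ maximizes $s\mapsto\Phi_q(2^{sd},2^{-s\beta},N)$ over $s\ge0$.

#### 2.3.5 Summary and Discussions

> **Algorithm 1** (Private multiscale gradient descent)
>
> Set $\theta_{1,j}=0$ for all $j$. For $t=1,\dots,T$:
>
> 1. *Server.* Publish $F_t$, and let $f_t$ be $F_t$ clipped to $[-1,1]$.
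> 2. *User.* Predict $f_t(x_t)$, observe $y_t$, and send (4).
> 3. *Server.* Set $\theta_{t+1,j}=\theta_{t,j}-\gamma_j\widehat G_{t,j}$ for all $j$.

The ingredients have several precedents. Simultaneous gradient steps at all scales are used without privacy by Gaillard and Gerchinovitz (2015) and Liautaud et al. (2025). Subtracting accumulated noise from an iterate is a form of perturbed iterate analysis (Mani et al., 2017).

It is also known that unconstrained private learners can avoid a dependence on dimension in generalized linear models (Jain and Thakurta, 2014; Song et al., 2021; Chen et al., 2025). In particular, for $q\in\{1,2\}$ the last two terms of (2) are local counterparts of rates that Arora et al. (2022) obtain for i.i.d. data under central privacy.

What is new here is a regret bound on arbitrary sequences that charges the noise differently at different scales, together with lower bounds showing that each charge is necessary.

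## 3 Adaptive Adversaries and Proper Learners

### 3.1 Preliminaries

**Adaptive adversaries.** An adaptive adversary chooses $(x_t,y_t)$, possibly at random, knowing $H_{t-1}$ and the earlier data. In particular, it knows $f_t$.

**Proper learners.** A protocol is proper if $f_t\in\mathcal F$ for all $t$.

**Well-specified data.** Here $q=2$ and the covariates may be chosen adaptively. Given $x_t$ and the past, $y_t$ has mean $f^*(x_t)$ for a fixed $f^*\in\mathcal F$. Performance is measured by
$$E_T=\sum_{t=1}^T\{f_t(x_t)-f^*(x_t)\}^2.$$

### 3.2 Minimax Optimal Regret Bound

By (1), $a_1=\min\{\beta/(2d),1/2\}$. This exponent governs adaptive adversaries and proper learners for every $q\in[1,2]$.

**Theorem 3.1** (Lower bound).

*(i) For every protocol in $\Pi(\varepsilon)$, some adaptive adversary forces $\mathbb ER_T\ge cTN^{-a_1}$.*

*(ii) For every proper protocol in $\Pi(\varepsilon)$, some i.i.d. distribution forces $\mathbb ER_T\ge cTN^{-a_1}$.*

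**Theorem 3.2** (Upper bound). *Some proper protocol in $\Pi(\varepsilon)$ satisfies $\mathbb ER_T\le CTN^{-a_1}$ against every adaptive adversary. For $\beta=d$ the bound has an extra factor $(\log N)^{3/2}$.*

**Theorem 3.3** (Well-specified rate). *The minimax value of $\mathbb EE_T$ is of order $TN^{-\min\{\beta/(\beta+d),1/2\}}$, up to a factor $(\log N)^{3/2}$ when $\beta=d$. The lower bound holds for i.i.d. data.*

Table 1 collects the exponents for the square loss.

| Setting | $\beta<d/2$ | $d/2<\beta<d$ | $\beta>d$ |
|---|---|---|---|
| Well-specified | $\beta/(\beta+d)$ | $\beta/(\beta+d)$ | $1/2$ |
| Oblivious, or agnostic i.i.d. | $\beta/(2d-\beta)$ | $\beta/(\beta+d)$ | $1/2$ |
| Adaptive, or proper | $\beta/(2d)$ | $\beta/(2d)$ | $1/2$ |

*Table 1. The exponent $a$ in the minimax rate $T(T\varepsilon^2)^{-a}$.*

For Lipschitz functions of three variables and fixed $\varepsilon$, the rows give $T^{3/4}$, $T^{4/5}$ and $T^{5/6}$. Without privacy, convexity of the loss allows a deterministic learner, so oblivious and adaptive adversaries are equally strong. Under LDP the predictor carries noise, and an adaptive adversary can penalize that noise to first order. Asi et al. (2023) found a separation between the two adversaries in a different problem, prediction with experts under central privacy.

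### 3.3 Upper Bound Methodology

We run Algorithm 1 with $\tau_j=u_j$ at every level $j\le J$. We take $J=\lceil(\log_2N)/(2d)\rceil$ for Theorem 3.2 and $J=\lceil(\log_2N)/(2\beta+2d)\rceil$ for Theorem 3.3. The weights are proportional to $(1+J-j)^{-2}$ if $\beta<d$, uniform if $\beta=d$, and proportional to $(1+j)^{-2}$ if $\beta>d$.

For Theorem 3.2 we also make the protocol proper. The set
$$\Theta=\{(\theta_j(f))_{j\le J}:f\in\mathcal F\}$$
is convex and contains $0$. It is compact by the Arzelà–Ascoli theorem. After each step the server projects onto $\Theta$ in the norm $(\sum_j\|\theta_j\|_2^2/\gamma_j)^{1/2}$. It then predicts with a measurably selected $f_t\in\mathcal F$ such that $P_Jf_t=F_t$. Gradients are still evaluated at $F_t$.

## 4 Conclusions and Discussions

We have identified the minimax regret exponent of locally private online regression over Hölder classes for every smoothness and dimension, against both oblivious and adaptive adversaries. For the square loss, misspecification, adaptivity of the data and properness each carry a polynomial cost in an explicit range of smoothness.

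Some questions remain. A logarithmic gap is left at $\beta=d$, and at $\beta=d/2$, $q>1$ outside the case of Proposition 2.8. We assume $\varepsilon\le1$, so the transition to the non-private rates is not covered. The step sizes use $\beta$, and we have not determined the cost of adapting to it. Finally, our channels depend on the current predictor, and we do not know whether fixed channels attain the same rates.

---

# Supplement

## S.1 Proofs of the Lower Bounds

### S.1.1 Preparatory lemmas

Multiplying $k$ or $u$ by a constant changes $\Phi_q$ by at most a constant factor. Moreover,
$$\Phi_q(k,u,\omega N)\le\omega^{-1/2}\Phi_q(k,u,N)\qquad\text{for }0<\omega\le1.\tag{7}$$

**Lemma S.1.** *The function $\psi(s)=\Phi_q(2^{sd},2^{-s\beta},N)$, $s\ge0$, has maximum $N^{-a_q}$, attained at some $s_*$. If $(\beta,q)$ is not critical, then $\psi(s)\le N^{-a_q}2^{-c|s-s_*|}$.*

*Proof.* Write $k=2^{sd}$ and $u=2^{-s\beta}$. The binary logarithms of the three terms in (2) are affine in $s$, with slopes $-\beta$, $d-\beta$ and $(d-2\beta)q/(q+1)$.

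- If $\beta\ge d$, the second term is nonincreasing, and at $s=0$ it equals $\psi(0)=N^{-1/2}$.
- If $d/2\le\beta<d$, the second term increases and the third is nonincreasing. They meet when $ku^{1-q}=\sqrt N$. Their common value is $u^q=N^{-a_q}$, which is at most the first term.
- If $\beta<d/2$, the third term increases and the first decreases. They meet when $ku^{(q-1)/q}=\sqrt N$. Their common value is $u=N^{-a_q}$, and the second term equals $u^{1/q}\ge u$.

The function $\log\psi$ is concave and piecewise affine, so it decays at least linearly away from $s_*$ when no slope vanishes. For $q=1$ the third term is the geometric mean of the other two and can be omitted. ∎

The next lemma combines the likelihood-ratio contraction of Duchi et al. (2018) with the martingale argument of Dwork et al. (2010).

**Lemma S.2.** *Let $\sigma$ be uniform on $\{-1,1\}^k$. Suppose that, given $(\sigma,H_{t-1})$, the pair $(x_t,y_t)$ has a law that changes by at most $\delta$ in total variation when one coordinate of $\sigma$ is flipped. Put $\bar\sigma_{t,i}=\mathbb E[\sigma_i\mid H_t]$. Then for every protocol in $\Pi(\varepsilon)$, every $t\le T$ and every $p\ge1$,*
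$$(\mathbb E|\bar\sigma_{t,i}|^p)^{1/p}\le C_p\,\delta\sqrt N .$$

*Proof.* Condition on the seed and on the other coordinates $\sigma_{-i}$. Let $M^\pm$ be the conditional laws of the next message when $\sigma_i=\pm1$, and let $Q$ be the current kernel. Put $b=(e^\varepsilon-1)\delta\le2\varepsilon\delta$. For every event $S$,
$$|M^+(S)-M^-(S)|\le\delta\{\sup Q(S\mid\cdot)-\inf Q(S\mid\cdot)\}\le b\min\{M^+(S),M^-(S)\}.$$
Hence $|\log(dM^+/dM^-)|\le b$. Both Kullback–Leibler divergences between $M^+$ and $M^-$ are at most the corresponding $\chi^2$-divergences, and so at most $b^2$.

Let $\Lambda_t$ be the log-likelihood ratio of the first $t$ messages. Under either value of $\sigma_i$, it is the sum of a drift of size at most $Tb^2$ and a martingale with increments bounded by $2b$. Azuma's inequality gives $\|\Lambda_t\|_p\le Tb^2+C_pb\sqrt T$.

By Bayes' formula, $\mathbb E[\sigma_i\mid H_t,\sigma_{-i}]=\tanh(\Lambda_t/2)$. This is at most $1\wedge|\Lambda_t|$ in absolute value, so its $L^p$ norm is at most $(1+C_p)b\sqrt T$. Jensen's inequality removes the conditioning on $\sigma_{-i}$. ∎

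Call a set *$h$-separated* if its points are pairwise at $\ell_\infty$-distance at least $h$, where $h\le1$. On such a set, any values in $[-c_0h^\beta,c_0h^\beta]$ are interpolated by a member of $\mathcal F$. To see this, place a rescaled smooth bump of radius $h/2$ at each point.

We fix $v=c_1h^\beta$, where $c_1\le\min\{c_0/2,1/8\}$. If $q>1$, we also require $2c_1^{q-1}\le1/2$.

**Lemma S.3.** *Let $x^0,\dots,x^k$ be $h$-separated, with $k\ge1$. There are distributions $P_\sigma$ with covariates in this set, and functions $f_\sigma\in\mathcal F$, with the following property. If $\sigma$ is uniform and the data are i.i.d. from $P_\sigma$, then every predictor $\hat f$ determined by $H_t$, $t\le T$, satisfies*
$$\mathbb E\{\mathcal L_\sigma(\hat f)-\mathcal L_\sigma(f_\sigma)\}\gtrsim\Phi_q(k,h^\beta,N),\qquad\text{where }\mathcal L_\sigma(f)=\mathbb E_{P_\sigma}|f(X)-Y|^q.$$

*Proof.* Choose $f_\sigma$ with $f_\sigma(x^0)=0$ and $f_\sigma(x^i)=v\sigma_i$. With probability $1-m$, let $(X,Y)=(x^0,0)$. Otherwise let $X=x^i$, with $i$ uniform on $[k]$. Put $\kappa=c_2k/\sqrt N$ for a small constant $c_2$, and abbreviate $\bar\sigma_i=\bar\sigma_{t,i}$.

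*The case $q=1$.* At $x^i$ set $Y=v\sigma_i$, and take $m=1\wedge\kappa$. Then $\mathcal L_\sigma(f_\sigma)=0$. Any prediction at $x^i$ has posterior expected loss at least $v(1-|\bar\sigma_i|)$. Lemma S.2 with $\delta=m/k$ gives $\mathbb E|\bar\sigma_i|\le1/2$. The gap is therefore at least $mv/2\gtrsim\Phi_1(k,h^\beta,N)$.

*The case $q>1$.* At $x^i$ set $Y=\sigma_i$ with probability $\rho$, and $Y=0$ otherwise, where $2v^{q-1}\le\rho\le1/2$. Then
$$\mathcal L_\sigma(f_\sigma)\le m\{\rho(1-v)+v^q\}\le m(\rho-\rho v/2).$$
Let $p=q/(q-1)$. By convexity, $|\sigma_i-z|^q\ge1-q\sigma_iz$. A prediction $z$ at $x^i$ thus has posterior expected loss at least
$$\rho-q\rho\bar\sigma_iz+|z|^q/2\ \ge\ \rho-(q-1)2^{p-1}(\rho|\bar\sigma_i|)^p .$$
Apply Lemma S.2 with $\delta=m\rho/k$. For $c_2$ small enough, the gap is at least
$$m\Big\{\frac{\rho v}2-\frac14\Big(\frac{m\rho^2}{\kappa}\Big)^p\Big\}.$$
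Put $\rho_0=(\kappa^qv^{q-1})^{1/(q+1)}$. Rearranging the inequality $(m\rho^2/\kappa)^p\le\rho v$ shows that
$$m\le(\rho_0/\rho)^{(q+1)/q}\quad\Longrightarrow\quad\text{the gap is at least }m\rho v/4.\tag{8}$$
We now choose $m$ and $\rho$.

- If $\rho_0\ge1/2$, take $m=1$ and $\rho=1/2$. Then $m\rho v=v/2$.
- If $2v^{q-1}\le\rho_0<1/2$, take $m=1$ and $\rho=\rho_0$. Then $m\rho v=(\kappa v^2)^{q/(q+1)}$.
- If $\rho_0<2v^{q-1}$, take $\rho=2v^{q-1}$ and $m=(\rho_0/\rho)^{(q+1)/q}<1$. Then $m\rho v=2^{-1/q}\kappa v$.

In each case $m\rho v$ is a constant multiple of one of the three terms in $\Phi_q(k,h^\beta,N)$. ∎

### S.1.2 Oblivious adversaries

*Proof of Theorem 2.3 and of the lower bounds in Proposition 2.5 and Corollary 2.7.* In Lemma S.3, the signs and the data can be drawn before the first round. The infimum in $R_T$ is at most the loss of $f_\sigma$. Summing over rounds therefore gives $\mathbb ER_T\gtrsim T\Phi_q(k,h^\beta,N)$.

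Fix $j$ with $k_j>2^d$, and sort the occupied cubes by the parities of their $d$ indices. One class contains at least $\lceil k_j/2^d\rceil\ge2$ cubes. Choosing a point of $\mathcal X_0$ in each gives a $2^{-j}$-separated set, so we may take $h=2^{-j}$ and $k\ge k_j/2^{d+1}$.

If $k_j\le2^d$, then $\Phi_q(k_j,u_j,N)\lesssim N^{-1/2}$. In that case we use two points at distance at least $1/2$, for which $\Phi_q(1,2^{-\beta},N)\gtrsim N^{-1/2}$.

Hence $\mathcal R_T^{\rm obl}\gtrsim T\Phi^*$. For the full cube, $\Phi^*\ge\psi(\lceil s_*\rceil)\gtrsim N^{-a_q}$ by Lemma S.1. For the batch bound, apply Lemma S.3 with $t=T$. ∎

*Proof of the lower bound in Proposition 2.8.* By Theorem 2.3 we may assume that $N$ exceeds a large constant. We use the following facts about a sufficiently regular orthonormal system of compactly supported wavelets (Giné and Nickl, 2016, Chapter 4).

- For large $j$, there are $\asymp k_j$ wavelets $\varphi_{ji}$ of level $j$ supported in $\mathcal X$.
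- They satisfy $\sum_i|\varphi_{ji}|\lesssim\sqrt{k_j}$.
- For noninteger $\beta$, a series with coefficients bounded by $2^{-j(\beta+d/2)}$ has $\beta$-Hölder norm bounded by a constant.

Let $b=c_3(\log N/N)^{1/3}$ with $c_3\le1$, and let $\mathcal J=\{j:1/b\le k_j\le c_4/b^2\}$. Then $|\mathcal J|\gtrsim\log N$, uniformly in $c_3$. For independent uniform signs, set
$$\eta_\sigma=b\sum_{j\in\mathcal J}\sum_i\sigma_{ji}\varphi_{ji},\qquad f_\sigma=c_5\sum_{j\in\mathcal J}k_j^{-1}\sum_i\sigma_{ji}\varphi_{ji}.$$
For small $c_4,c_5\le1$ we have $|\eta_\sigma|\le1/2$ and $f_\sigma\in\mathcal F$.

Let $X$ be uniform, and let $Y\in\{-1,1\}$ have conditional mean $\eta_\sigma(X)$. Then $\mathcal L_\sigma(f)=1-2\langle\eta_\sigma,f\rangle+\|f\|_{L^2}^2$. Since $c_5/k_j\le b$ on $\mathcal J$,
$$\mathcal L_\sigma(f_\sigma)\le1-cb\log N,\qquad\mathbb E\mathcal L_\sigma(f_{t+1})\ge1-b^2\sum_{j,i}\mathbb E\bar\sigma_{t,ji}^2 .$$

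It remains to bound the last sum. Fix a round and a history. With respect to the output law of one fixed input, the kernel has a density $g(z\mid x,y)\in[e^{-\varepsilon},e^\varepsilon]$. Put $w_z(x)=\{g(z\mid x,1)-g(z\mid x,-1)\}/2$, so that $|w_z|\le2\varepsilon$.

The message density is at least $e^{-1}$, and flipping $\sigma_{ji}$ changes it by $\pm2b\langle\varphi_{ji},w_z\rangle$. By Bessel's inequality, the $\chi^2$-divergences for all single flips sum to at most $16e\,b^2\varepsilon^2$.

Write $M_\sigma$ for the law of $H_t$, and $\sigma^{ji}$ for $\sigma$ with one sign flipped. Pinsker's inequality, independence of the signs, convexity of the divergence and the chain rule give
$$\sum_{j,i}\mathbb E\bar\sigma_{t,ji}^2\le2\sum_{j,i}I(\sigma_{ji};H_t\mid\sigma_{-ji})\le\mathbb E\sum_{j,i}\mathrm{KL}(M_\sigma\|M_{\sigma^{ji}})\le16eNb^2.$$
The expected regret per round is thus at least $(c-16ec_3^3)\,b\log N$. Taking $c_3$ small completes the proof. ∎

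### S.1.3 Adaptive adversaries, proper learners and well-specified data

*Proof of Theorem 3.1(i).* Use the points, covariate law and comparator of Lemma S.3, with $m=1\wedge(c_2k/\sqrt N)$. Let $e_{t,i}=1$ if $f_t(x^i)\ge0$, and $e_{t,i}=-1$ otherwise. At $x^i$ the adversary sets $y_t=\sigma_i$ or $y_t=-e_{t,i}$ with equal probabilities.

With $z=f_t(x^i)$, the learner's expected loss at $x^i$ is at least
$$1-\tfrac q2(\sigma_iz-|z|)\ge1.$$
Lemma S.2 applies with $\delta=m/k$. For small $c_2$ it gives
$$\mathbb E[y_t\sigma_i\mid x_t=x^i]=\tfrac12(1-\mathbb E[e_{t,i}\bar\sigma_{t-1,i}])\ge\tfrac14 .$$
Concavity of $x\mapsto x^{q/2}$ yields $|1+w|^q\le1+qw+w^2$. The comparator's expected loss at $x^i$ is therefore at most $1-v/4+v^2\le1-v/8$.

It follows that $\mathbb ER_T\ge Tmv/8\gtrsim T\Phi_1(k,h^\beta,N)$. Take a grid with $k\asymp h^{-d}$, and choose $h$ by Lemma S.1 with $q=1$. ∎

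*Proof of Theorem 3.1(ii).* Let $n=r+1$ and $h=2^{-j}$, with $2^j\ge n+1$. The grid of spacing $h$ contains a point $x^0$ together with $k\asymp h^{-d}$ disjoint runs $x^{i,0},\dots,x^{i,n}$ of consecutive points along the first axis.

With probability $1-m$, output $(x^0,0)$. Otherwise draw $i$ uniformly and $l\sim\mathrm{Bin}(n,1/2)$, and output $(x^{i,l},(-1)^l\sigma_i)$. Some $f_\sigma\in\mathcal F$ vanishes at $x^0$ and equals $v(-1)^l\sigma_i$ at $x^{i,l}$. Its risk is at most $m(1-v)$.

For $f\in\mathcal F$, put
$$\Delta_if=2^{-n}\sum_{l=0}^n(-1)^l\binom nlf(x^{i,l}).$$
The sum is a finite difference of order $r+1$. It is therefore an integral over $[0,h]^r$ of increments of $\partial_1^rf$ at distance $h$, which gives $|\Delta_if|\le Lh^\beta$.

Using $|y-z|^q\ge1-qyz$ for $y=\pm1$, a proper learner has expected risk at least
$$m\Big(1-\frac qk\sum_i\mathbb E[\bar\sigma_{t-1,i}\Delta_if_t]\Big)\ge m\big(1-Ch^\beta m\sqrt N/k\big).$$
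The last step is Lemma S.2. For $m=1\wedge(c_2k/\sqrt N)$ with $c_2$ small, the right side is at least $m(1-v/2)$.

Hence $\mathbb ER_T\gtrsim T\Phi_1(k,h^\beta,N)$, and we conclude as in part (i). The restriction $2^j\ge n+1$ affects only the constant. ∎

*Proof of the lower bound in Theorem 3.3.* In Lemma S.3, take $q=2$, $\rho=2v$ and $m=1\wedge(\rho_0/\rho)^{3/2}$. The regression function has values $0$ and $2v\sigma_i$ on the support, so it agrees there with some $f^*\in\mathcal F$.

The expected squared error equals $\mathbb E\{\mathcal L_\sigma(f_t)-\mathcal L_\sigma(f^*)\}$, and $\mathcal L_\sigma(f^*)\le\mathcal L_\sigma(f_\sigma)$. By (8), the error is at least
$$m\rho v/4\gtrsim\min\{h^{2\beta},kh^\beta/\sqrt N\}.$$
If $\beta<d$, take $h\asymp N^{-1/(2\beta+2d)}$ and $k\asymp h^{-d}$. If $\beta\ge d$, take $h=k=1$. ∎

## S.2 Error Analysis

We use the basic inequality of online gradient descent (Zinkevich, 2003). If $w_1=0$ and $w_{t+1}=w_t-\gamma g_t$, then expanding $\|w_{t+1}-w\|_2^2$ and telescoping gives
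$$\sum_{t=1}^T\langle g_t,w_t-w\rangle\le\frac{\|w\|_2^2}{2\gamma}+\frac\gamma2\sum_{t=1}^T\|g_t\|_2^2\qquad\text{for every }w.\tag{9}$$

We also use the inequality
$$\ell(a)-\ell(b)\le\ell'(a)(a-b-w)+\ell'(b)w+2|w|^q,\qquad a,b,w\in\mathbb R.\tag{10}$$
To prove it, note first that convexity gives $\ell(a)-\ell(b+w)\le\ell'(a)(a-b-w)$. Next, integrating $|\ell'(z)-\ell'(z')|\le2q|z-z'|^{q-1}$ gives $\ell(b+w)-\ell(b)\le\ell'(b)w+2|w|^q$. Adding the two bounds yields (10).

Let $\xi_{t,j}=\widehat G_{t,j}-G_{t,j}$. These vectors are martingale differences. By (5) and (6),
$$\frac{k_ju_j^2}{\gamma_j}=\frac{Tk_ju_j^2}{\tau_j\sqrt{N_j}},\qquad\gamma_jk_jV_j\asymp\frac{k_j\tau_j}{\sqrt{N_j}},\qquad T\gamma_j^2V_j\asymp\tau_j^2\tag{11}$$
at every level that is not discarded.

*Proof of Proposition 2.9.* Fix the sequence and $f\in\mathcal F$. Let $\mathcal C$ and $\mathcal D$ be the sets of coarse and fine levels. Put $\theta_j^*=\theta_j(f)$ and $f^\circ=\sum_{j\in\mathcal C\cup\mathcal D}\langle\theta_j^*,\phi_j\rangle$.

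*Step 1: approximation.* Clipping gives $|f_t(x_t)-y_t|^q\le\ell(F_t(x_t)-y_t)$. By (3) and the Lipschitz property of $\ell$,
$$\ell(f^\circ(x_t)-y_t)-|f(x_t)-y_t|^q\lesssim u_J+\sum_{j\text{ discarded}}u_j .$$
Since $u_J\le N^{-1/2}$, these terms fit within the claimed bound. It remains to compare $F_t$ with $f^\circ$ under the loss $\ell$.

*Step 2: moving the fine noise to the comparator.* Define
$$\tilde\theta_{t,j}=\begin{cases}\theta_{t,j},&j\in\mathcal C,\\ \theta_{t,j}+\gamma_j\sum_{s<t}\xi_{s,j},&j\in\mathcal D,\end{cases}\qquad W_t=-\sum_{s<t}\sum_{j\in\mathcal D}\gamma_j\langle\xi_{s,j},\phi_j(x_t)\rangle.$$
Then $F_t(x_t)-f^\circ(x_t)-W_t=\sum_{j\in\mathcal C\cup\mathcal D}\langle\tilde\theta_{t,j}-\theta_j^*,\phi_j(x_t)\rangle$. Inequality (10) with $w=W_t$ gives
$$\ell(F_t(x_t)-y_t)-\ell(f^\circ(x_t)-y_t)\le\sum_{j\in\mathcal C\cup\mathcal D}\langle G_{t,j},\tilde\theta_{t,j}-\theta_j^*\rangle+\ell'(f^\circ(x_t)-y_t)W_t+2|W_t|^q.\tag{12}$$

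*Step 3: the noise terms.* The pair $(x_t,y_t)$ is deterministic. Hence $W_t$ is a sum of martingale differences, and the middle term of (12) has mean zero.

At most one of the vectors $\widehat G_{s,j}$, $j\le J$, is nonzero in round $s$. Orthogonality of martingale differences, (5) and (11) now give
$$\mathbb EW_t^2\le\sum_{s<t}\sum_{j\in\mathcal D}\gamma_j^2\,\mathbb E\langle\widehat G_{s,j},\phi_j(x_t)\rangle^2\le TD^2\sum_{j\in\mathcal D}\gamma_j^2V_j\lesssim\bar\tau^2,$$
where $\bar\tau^2=\sum_{j\in\mathcal D}\tau_j^2$. Since $q\le2$,
$$\mathbb E|W_t|^q\lesssim\bar\tau^q\le\sum_{j\in\mathcal D}\tau_j^q=\sum_{j\in\mathcal D}\Phi_q(k_j,u_j,N_j).$$

*Step 4: coarse levels.* For $j\in\mathcal C$, the vector $\tilde\theta_{t,j}$ is determined by the past. We may therefore replace $G_{t,j}$ by $\widehat G_{t,j}$ under the expectation. By (9), (3) and (11),
$$\mathbb E\sum_t\langle G_{t,j},\tilde\theta_{t,j}-\theta_j^*\rangle\lesssim\frac{k_ju_j^2}{\gamma_j}+T\gamma_jk_jV_j\lesssim\frac{Tk_ju_j}{\sqrt{N_j}}=T\Phi_q(k_j,u_j,N_j).$$

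*Step 5: fine levels.* For $j\in\mathcal D$ we have $\tilde\theta_{t+1,j}=\tilde\theta_{t,j}-\gamma_jG_{t,j}$ and $\|G_{t,j}\|_2^2\le16D$. Thus (9) gives, on every sample path,
$$\sum_t\langle G_{t,j},\tilde\theta_{t,j}-\theta_j^*\rangle\lesssim\frac{k_ju_j^2}{\gamma_j}+T\gamma_j=T\tau_j^q+T\gamma_j.$$
Finally, the Cauchy–Schwarz inequality and $N\le T$ give
$$\sum_{j\in\mathcal D}\gamma_j\le\bar\tau\sqrt N/T\le\bar\tau N^{-1/2}\le N^{-1/2}+\bar\tau^q.$$

Summing (12) over $t$ proves the bound against $f$. The sequence is fixed, so we may take the supremum over $f\in\mathcal F$. ∎

**Lemma S.4.** *Suppose $\tau_j=u_j$ for all $j\le J$. With or without the projection onto $\Theta$, and against any adaptive adversary,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^T\{\ell(F_t(x_t)-y_t)-\ell(P_Jf(x_t)-y_t)\}\lesssim TS_J,\qquad S_J:=\sum_{j=0}^J\frac{k_ju_j}{\sqrt{N_j}}.$$

*Proof.* By convexity, the sum for a given $f$ is at most
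$$\sum_{t,j}\langle\widehat G_{t,j},\theta_{t,j}-\theta_j(f)\rangle-\sum_{t,j}\langle\xi_{t,j},\theta_{t,j}\rangle+\sum_j\Big\langle\sum_t\xi_{t,j},\theta_j(f)\Big\rangle.$$

The first term obeys (9) summed over $j$. This remains true with the projection, which does not increase the weighted distance to any point of $\Theta$. The second term does not involve $f$ and has mean zero. The third is at most
$$\sum_j\Big\{\frac{\|\theta_j(f)\|_2^2}{2\gamma_j}+\frac{\gamma_j}2\Big\|\sum_t\xi_{t,j}\Big\|_2^2\Big\},$$
and $\mathbb E\|\sum_t\xi_{t,j}\|_2^2\le TDk_jV_j$.

The expected supremum is therefore at most $C\sum_j(k_ju_j^2/\gamma_j+T\gamma_jk_jV_j)$. The claim follows from (11). ∎

## S.3 Proofs of the Upper Bounds

*Proof of Theorem 2.4.* Privacy was verified in Section 2.3.3. In the noncritical case, $\omega_j\gtrsim(1+|j-s_*|)^{-2}$. By (7) and Lemma S.1,
$$\sum_j\Phi_q(k_j,u_j,N_j)\lesssim N^{-a_q}\sum_j(1+|j-s_*|)2^{-c|j-s_*|}\lesssim N^{-a_q}.$$
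With uniform weights, the same sum is at most $(J+1)^{3/2}N^{-a_q}$. Since $a_q\le1/2$, Proposition 2.9 gives both claims. ∎

*Proof of the upper bounds in Propositions 2.5 and 2.8.* For Proposition 2.5, keep only the cubes that meet $\mathcal X_0$. Then (3) holds on $\mathcal X_0$ with the new values of $k_j$, and the proof of Proposition 2.9 is unchanged. Use uniform weights, (7) and $\Phi^*\ge\Phi_q(1,1,N)=N^{-1/2}$.

In Proposition 2.8 we have $k_ju_j^2=1$. With uniform weights, each of the $J+1$ summands in Proposition 2.9 is at most $\{(J+1)/N\}^{1/3}$. ∎

*Proof of Proposition 2.6.* We use the Bramble–Hilbert lemma for integer and fractional orders (Dupont and Scott, 1980), combined with the Sobolev embedding. On every cube $B$ of side $h$ there is a polynomial $p_B$ of degree at most $r$ with
$$\sup_B|f-p_B|\lesssim h^{\beta-d/2}|f|_{H^\beta(B)}.$$
Over a partition, the squared seminorms sum to at most $|f|_{H^\beta(\mathcal X)}^2$. Defining $P_jf$ through these polynomials therefore gives
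$$\|\theta_j(f)\|_2^2\lesssim k_ju_j^2,\qquad\|f-P_jf\|_\infty\lesssim2^{-j(\beta-d/2)}.$$

Take $J=\lceil(\log_2N)/(2\beta-d)\rceil$ and discard no level. Classify each level by the smaller of the last two terms in (2). The proof of Proposition 2.9 then applies with the first term of $\Phi_q$ removed. For $\beta>d/2$, the proof of Lemma S.1 shows that this removal changes neither the maximum nor the geometric decay. The upper bound follows as in Theorem 2.4.

For the lower bound, the interpolating bump sums have $H^m$ norm $\lesssim c_0h^{\beta-m}$ for $m=0$ and $m=\lceil\beta\rceil$. By the interpolation inequality for Sobolev norms, their $H^\beta$ norm is $\lesssim c_0$. Lemma S.3 thus applies once $c_0$ is small enough. ∎

*Proof of the upper bound in Corollary 2.7.* Condition on the sample and apply Theorem 2.4. Since $f_t$ is independent of $(x_t,y_t)$, its expected loss equals its expected risk. By convexity, $\hat f=T^{-1}\sum_tf_t$ has excess risk at most $\mathbb ER_T/T$. ∎

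*Proof of Theorem 3.2 and of the upper bound in Theorem 3.3.* The weights of Section 3.3 give
$$S_J\lesssim\begin{cases}k_Ju_J/\sqrt N,&\beta<d,\\ (J+1)^{3/2}/\sqrt N,&\beta=d,\\ 1/\sqrt N,&\beta>d.\end{cases}\tag{13}$$

For Theorem 3.2, (3) gives $\|f_t-F_t\|_\infty\lesssim u_J$ and $\|f-P_Jf\|_\infty\lesssim u_J$ for all $f\in\mathcal F$. Lemma S.4 then yields $\mathbb ER_T\lesssim T(S_J+u_J)$. Since $k_J\asymp\sqrt N$ and $u_J\asymp N^{-\beta/(2d)}$, the claim follows from (13).

For Theorem 3.3, we have $(f_t(x_t)-y_t)^2\le\ell(F_t(x_t)-y_t)$ and $\ell(z)\le z^2$. Lemma S.4 with $f=f^*$ gives
$$\mathbb E\sum_t(f_t(x_t)-y_t)^2\le\mathbb E\sum_t(P_Jf^*(x_t)-y_t)^2+CTS_J .$$
Subtract $\mathbb E\sum_t(f^*(x_t)-y_t)^2$ from both sides. The cross terms vanish because $y_t$ has conditional mean $f^*(x_t)$, so $\mathbb EE_T\lesssim T(u_J^2+S_J)$. For $2^J\asymp N^{1/(2\beta+2d)}$, both $u_J^2$ and $k_Ju_J/\sqrt N$ are of order $N^{-\beta/(\beta+d)}$. The claim again follows from (13). ∎
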